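# An accelerated conjugate gradient method with complexity $\varepsilon^{-3/4-o(1)}$ for $C^\infty$ functions with bounded level sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We modify the accelerated three-term conjugate gradient method of Chen, Cao and Yang, whose convergence theorem assumes uniform convexity. The new directions always give sufficient descent and satisfy the Dai–Liao conjugacy condition between restarts. Our upper bounds hold for every choice of Wolfe steps. If the objective is continuously differentiable with a bounded level set, the gradients tend to zero. If it is also of class $C^p$ on $\mathbb R^n$, $p\ge3$, a point with gradient norm at most $\varepsilon$ is found in $O(\varepsilon^{-3/4-n/p})$ iterations, with a constant depending on the function. For $C^\infty$ functions the exponent is thus arbitrarily close to $3/4$, while for the original method it can be arbitrarily close to $1$ on convex polynomials. We also prove a dimension-free $O(\varepsilon^{-7/4})$ bound for functions bounded below with Lipschitz gradient and Hessian, and accelerated rates for $C^3$ functions with a bounded level set that satisfy a Łojasiewicz inequality.

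**Keywords:** Conjugate gradient; Dai–Liao conjugacy condition; Wolfe line search; Nonconvex optimization; Iteration complexity

## 1 Introduction

We study the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1}$$

where $f$ is continuously differentiable and bounded below. We write $g=\nabla f$, $f_k=f(x_k)$, $g_k=g(x_k)$, $\Delta=f_0-\inf f$ and $\Omega=\{x:f(x)\le f_0\}$.

A conjugate gradient method moves from $x_k$ to $x_k+\alpha_kd_k$. The step-length usually has to meet the Wolfe conditions

$$f(x_k+\alpha_kd_k)-f_k\le\rho\alpha_kg_k^Td_k, \tag{2}$$

$$g(x_k+\alpha_kd_k)^Td_k\ge\sigma g_k^Td_k, \tag{3}$$

with $0<\rho<\sigma<1$. Let $s_k$ be the step and $y_k$ the change of the gradient along it. Two common design goals are sufficient descent and the conjugacy condition of Dai and Liao [7],

$$g_k^Td_k\le-c\|g_k\|^2,\qquad y_k^Td_{k+1}=-s_k^Tg_{k+1}. \tag{4}$$

With these goals, Chen, Cao and Yang [6] proposed the NACG method. Its direction is

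$$d_{k+1}=-g_{k+1}+\zeta_k\left[\left(\frac{y_k^Tg_{k+1}}{y_k^Ts_k}-\frac{\|y_k\|^2\,s_k^Tg_{k+1}}{(y_k^Ts_k)^2}\right)s_k+\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\,y_k\right], \tag{5}$$

where $\zeta_k=1-s_k^Tg_{k+1}/y_k^Tg_{k+1}$ if this number lies in $(-1,1)$, and $\zeta_k=0$ otherwise. Each Wolfe step is rescaled by the acceleration scheme of Andrei [2]. The main result, Theorem 3.1 of [6], states that $\|g_k\|\to0$ if $\Omega$ is bounded, $g$ is Lipschitz continuous and $f$ is uniformly convex. It gives no rate, and general functions are left as future work.

Without convexity, several classical methods can fail [8, 20]. Truncating the conjugate gradient parameter gives $\liminf\|g_k\|=0$ [7, 10, 11]. Restarted methods find an $\varepsilon$-stationary point, that is, a point with $\|g\|\le\varepsilon$, in $O(\varepsilon^{-2})$ iterations [5, 19]. We know of no smaller published exponent for a nonlinear conjugate gradient method with Wolfe steps on general smooth functions. For convex functions, Karimi and Vavasis [13] obtained accelerated rates by switching to Nesterov steps.

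More is known for other first-order methods. Momentum methods need $O(\varepsilon^{-7/4})$ evaluations when the gradient and Hessian are Lipschitz continuous [16, 18]. With Lipschitz third derivatives the bound becomes $O(\varepsilon^{-5/3}\log(1/\varepsilon))$ [4, 23]. Zhou [26] recently proved that these exponents are optimal among dimension-free bounds, and that further smoothness does not help. Methods that store a matrix achieve the dimension-dependent bounds $O(n^{1/4}\varepsilon^{-13/8})$ [12] and $O(n^{1/2}\varepsilon^{-3/2})$ [9].

We develop a shortest-residual accelerated conjugate gradient method (SRACG). It keeps three-term directions, the conditions (4) and $O(n)$ storage, and it needs no Lipschitz constant as input. For arbitrary Wolfe steps we prove the following.

- If $\Omega$ is bounded, then $\|g_k\|\to0$. Convexity and Lipschitz continuity are not needed (Theorem 3.1).
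- If the gradient and Hessian are Lipschitz continuous, then $O(\varepsilon^{-7/4})$ iterations suffice, independently of $n$ (Theorem 3.2).
- If $\Omega$ is bounded and $f\in C^p$ with $p\ge3$, then $O(\varepsilon^{-3/4-n/p})$ iterations suffice (Theorem 3.3).
- If $\Omega$ is bounded, $f\in C^3$ and a Łojasiewicz inequality holds at a cluster point, then the iterates converge, with rates that improve on the standard ones for descent methods (Theorem 3.4).

Theorem 3.3 is our main result. Its exponent is below all those quoted above once $p>4n/3$. In exchange it needs a bounded level set, and its constant depends on $f$ and $n$, so it does not conflict with [26].

The theorems concern the modified method, and a modification is necessary. We show that NACG admits no exponent below $1$ for all $C^\infty$ functions with bounded level sets. We also show that its acceleration step, as printed, can cycle on a uniformly convex function.

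Section 2 derives the method, and Sect. 3 proves the four theorems. Section 4 contains the two examples for NACG, and Sect. 5 concludes.

## 2 The SRACG method

Besides $x_k$, the method carries an auxiliary point $z_k$ and a vector $v_k$ that predicts $g(z_k)$. It maintains the property

$$v_k\ne0,\qquad d_k\text{ is a negative multiple of }v_k,\qquad g_k^Tv_k\ge\tfrac12\|v_k\|^2. \tag{6}$$

Given a Wolfe step $\alpha_k$, put

$$s_k=\alpha_kd_k,\quad x_k^+=x_k+s_k,\quad g_k^+=g(x_k^+),\quad y_k=g_k^+-g_k,\quad \tau_k=\|s_k\|/\|v_k\|,$$

so that $s_k=-\tau_kv_k$. Let

$$w_k=(1-\theta_k)v_k+\theta_kg_k+b_ky_k \tag{7}$$

be the shortest vector of this form with $\theta_k\in[0,1]$ and $b_k\in\mathbb R$. It has a closed form. With $P_k=I-y_ky_k^T/\|y_k\|^2$, the weight $\theta_k$ is the point of $[0,1]$ nearest to $v_k^TP_k(v_k-g_k)/\|P_k(v_k-g_k)\|^2$, and $\theta_k=0$ if the denominator vanishes. Then $b_k$ is fixed by $y_k^Tw_k=0$.

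If $w_k\ne0$, the candidate direction is

$$\hat d_k=-\Lambda_kw_k-\lambda_ks_k,\qquad \lambda_k=\frac{s_k^Tg_k^+}{y_k^Ts_k},\qquad \Lambda_k=\frac{\|g_k^+\|^2}{\|w_k\|^2}+\frac{6|\lambda_k|\,\|s_k\|}{\|w_k\|}. \tag{8}$$

Like (5), it is a combination of the new gradient, $s_k$ and $y_k$. Set $t_k=\Lambda_k/(\Lambda_k-\lambda_k\tau_k)$ if $w_k\ne0$, and $t_k=1$ otherwise. The candidates for the next $v$ and $z$ are

$$\hat v_k=v_k+t_k(w_k-v_k),\qquad \hat z_k=z_k+t_k\big(\theta_k(x_k-z_k)+b_ks_k\big). \tag{9}$$

Several ingredients have earlier sources. Searching along a shortest combination of gradients goes back to Wolfe [22] and Lemaréchal [15]. In (7) the coefficient of $y_k$ is left free, which enforces conjugacy for inexact steps. The term $-\lambda_ks_k$ comes from the memoryless BFGS direction [21]. The pair $(z_k,v_k)$ is a nonlinear form of residual smoothing [27]. Restarts combined with gradient tests at averaged points are used in [16, 18].

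**Algorithm 1** (SRACG)

*Step 0.* Take $x_0\in\mathbb R^n$, $\varepsilon\ge0$ and any $\Gamma>0$. Put $z_0=x_0$, $v_0=g_0$, $d_0=-g_0$ and $k=0$.

*Step 1.* Return $x_k$ if $\|g_k\|\le\varepsilon$.

*Step 2.* Find any $\alpha_k>0$ satisfying (2) and (3).

*Step 3.* (Acceleration.) Let $\xi_k=g_k^Td_k/\big((g_k-g(x_k+\alpha_kd_k))^Td_k\big)$. If $\xi_k\alpha_k$ satisfies (2) and (3), replace $\alpha_k$ by $\xi_k\alpha_k$.

*Step 4.* Form (7)–(9). Return $\hat z_k$ if $\|g(\hat z_k)\|\le\varepsilon$.

*Step 5.* Apply the first case that holds. To *restart* means to put $z_{k+1}=x_{k+1}$, $v_{k+1}=g_{k+1}$ and $d_{k+1}=-g_{k+1}$.

- 5.1. If $f(\hat z_k)<f(x_k^+)$, put $x_{k+1}=\hat z_k$ and restart.
- 5.2. If $\|g(\hat z_k)\|>2\|\hat v_k\|$ or $\|\hat z_k-x_k^+\|^2>\Gamma\|\hat v_k\|$, put $x_{k+1}=x_k^+$ and restart.
- 5.3. Otherwise put $(x_{k+1},z_{k+1},v_{k+1},d_{k+1})=(x_k^+,\hat z_k,\hat v_k,\hat d_k)$.

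*Step 6.* Increase $k$ by one and go to Step 1.

An iteration costs one Wolfe search, at most two further evaluations of $f$ and $g$, and $O(n)$ arithmetic operations. In case 5.3 we have $2\|\hat v_k\|\ge\|g(\hat z_k)\|>0$. Hence $w_k\neq0$, and $\hat d_k$ is defined. From now on

$$B=\frac4{1-\sigma}.$$

**Lemma 2.1** *Every iteration that reaches Step 2 is well defined and satisfies* (6). *Moreover,*

$$\tfrac45\le t_k\le\tfrac65,\qquad |1-t_k\theta_k|\le1,\qquad |t_kb_k-1|\le B, \tag{10}$$

$$y_k^T\hat v_k=(1-t_k)\,y_k^Tv_k,\qquad \|\hat v_k-v_k\|^2\le\tfrac32\big(\|v_k\|^2-\|\hat v_k\|^2\big). \tag{11}$$

*Proof* Property (6) holds at $k=0$ and after every restart. Assume it at iteration $k$, and drop the index. Since $d$ is a descent direction and $f$ is bounded below, a Wolfe step exists. By (3),

$$-y^Tv\ge(1-\sigma)g^Tv>0. \tag{12}$$

So $y^Ts>0$. The same inequality for the step of Step 2 shows that $\xi$ is defined and positive.

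The vectors of the form (7) make up a closed convex set. It contains $v$ and $g^+$ and is invariant under translation along $y$. Its shortest element therefore satisfies

$$w^Ty=0,\qquad w^Tv\ge\|w\|^2,\qquad w^Tg^+\ge\|w\|^2. \tag{13}$$

In particular $\|w\|\le\min\{\|v\|,\|g^+\|\}$ and $\|w-v\|\le\|v\|$.

If $w\ne0$, then $\Lambda>0$ and $|\lambda|\tau\le\Lambda\|w\|/(6\|v\|)\le\Lambda/6$. Thus in all cases

$$|1-t|\le\frac{\|w\|}{5\|v\|}\le\frac15. \tag{14}$$

Multiplying (7) by $v$ gives

$$b\,(-y^Tv)=\big[(1-\theta)\|v\|^2+\theta g^Tv\big]-w^Tv.$$

By (6) and (13), the bracket and $w^Tv$ both lie in $[0,2g^Tv]$. So (12) gives $|b|\le2/(1-\sigma)$, and (10) follows.

The first part of (11) follows from $w^Ty=0$. By (13), $v^T(w-v)\le-\|w-v\|^2$. Hence

$$\|\hat v\|^2\le\|v\|^2-t(2-t)\|w-v\|^2=\|v\|^2-\frac{2-t}{t}\|\hat v-v\|^2.$$

Since $t\le6/5$, this proves the second part.

It remains to verify (6) after case 5.3, where $w\neq0$. From $s=-\tau v$ we get $\hat d=-(\Lambda-\lambda\tau)\hat v$, a negative multiple of $\hat v$. By (14), $\|\hat v-w\|=|1-t|\,\|v-w\|\le\|w\|/5$. Finally, $\lambda s^Tg^+\ge0$, so

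$$\hat v^Tg^+=t\,w^Tg^++\frac{\lambda s^Tg^+}{\Lambda-\lambda\tau}\ge\frac45\|w\|^2\ge\frac45\cdot\frac{25}{36}\|\hat v\|^2\ge\frac12\|\hat v\|^2. \qquad\square$$

**Lemma 2.2** *Every direction satisfies $g_k^Td_k\le-\|g_k\|^2$. If iteration $k$ ends without a restart, then $y_k^Td_{k+1}=-s_k^Tg_{k+1}$.*

*Proof* The first claim is clear for $k=0$ and after a restart. In case 5.3, (8) and (13) give

$$g_{k+1}^Td_{k+1}\le-\Lambda_k\|w_k\|^2\le-\|g_{k+1}\|^2,\qquad y_k^Td_{k+1}=-\lambda_ky_k^Ts_k=-s_k^Tg_{k+1}. \qquad\square$$

**Lemma 2.3** *Let $f$ be a quadratic whose Hessian has least eigenvalue $\mu>0$. If $\rho\le1/2$ and $\Gamma\mu^2\ge\|g_0\|$, then Algorithm 1 generates the linear conjugate gradient iterates until it stops.*

*Proof* Step 3 produces the exact step, so $\lambda_k=0$ and $t_k=1$. Since $g$ is affine, $g(\hat z_k)=\hat v_k=w_k$ for all $k$. Suppose that the claim holds up to $x_k$ and $d_k$, and that $v_k$ is the shortest vector in the affine hull of $g_0,\dots,g_k$. If $g_k^+=0$, then $w_k=0$ and the method stops.

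Otherwise write $g_{k+1}$ for $g_k^+$. The vectors $g_0,\dots,g_{k+1}$ are orthogonal, so the shortest vector in their affine hull is $\sum_j\|g_j\|^{-2}g_j/\sum_j\|g_j\|^{-2}$. It lies on the segment from $v_k$ to $g_{k+1}$, and therefore equals $w_k$. Thus $\hat d_k=-\|g_{k+1}\|^2\sum_j\|g_j\|^{-2}g_j$, which is the conjugate gradient direction.

The point $x_k^+$ minimizes $f$ on the affine hull of $x_0,\dots,x_k,x_k^+$, and this hull contains $\hat z_k$. So

$$\frac\mu2\|\hat z_k-x_k^+\|^2\le f(\hat z_k)-f(x_k^+)\le\frac{\|\hat v_k\|^2}{2\mu}.$$

Since $\|\hat v_k\|\le\|g_0\|\le\Gamma\mu^2$, no restart occurs. □

## 3 Convergence analysis

We use the two standing assumptions of [6], each only where it is named.

**Assumption (i)** The level set $\Omega$ is bounded.

**Assumption (ii)** The gradient is Lipschitz continuous with constant $L$ on an open set containing $\Omega$.

**Lemma 3.1** *Every iteration that reaches Step 2 satisfies*

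$$f_k-f(x_k^+)\ge\frac\rho2\|v_k\|\,\|s_k\|,\qquad y_k^Ts_k\ge\frac2B\|v_k\|\,\|s_k\|, \tag{15}$$

$$\varepsilon<\|g(z_k)\|\le2\|v_k\|,\qquad \|z_k-x_k\|^2\le\Gamma\|v_k\|,\qquad f_k\le f(z_k). \tag{16}$$

*If the iteration is completed, then $f_{k+1}=\min\{f(x_k^+),f(\hat z_k)\}$. Consequently $x_k,x_k^+\in\Omega$ and*

$$\sum_k\|v_k\|\,\|s_k\|\le2\Delta/\rho. \tag{17}$$

*Proof* By (6), $-g_k^Ts_k\ge\frac12\|v_k\|\|s_k\|$. So (15) follows from (2) and (3). The tests in Steps 1, 4 and 5 give (16) and the formula for $f_{k+1}$. Summing the first inequality in (15) gives (17). □

We first obtain the conclusion of [6, Theorem 3.1] for general functions.

**Theorem 3.1** *Suppose that Assumption* (i) *holds, or that $g$ is uniformly continuous on $\mathbb R^n$. Let $\varepsilon=0$. Then either Algorithm 1 returns a stationary point, or*

$$\lim_{k\to\infty}\|g_k\|=0\quad\text{and}\quad\lim_{k\to\infty}\|z_k-x_k\|=0.$$

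*Proof* In both cases $g$ is uniformly continuous on the set of points within distance $1$ of $\Omega$. Suppose that $\|v_k\|$ is bounded away from zero along a subsequence. Along it, $s_k\to0$ by (17), and hence $y_k\to0$. This contradicts the bound $\|y_k\|\ge2\|v_k\|/B$ from (15).

So $v_k\to0$. By (16), $g(z_k)\to0$ and $z_k-x_k\to0$. Uniform continuity now gives $g_k\to0$. □

For the rates, let $f\in C^2(\mathbb R^n)$ and define

$$\omega(R)=\sup\{\|\nabla^2f(u)-\nabla^2f(x)\|:\ x\in\Omega,\ \|u-x\|\le R\}.$$

We call $R>0$ *admissible* for $\eta>0$ if

$$R\,\omega(R)\le\eta\quad\text{and}\quad R^2\le\Gamma\eta. \tag{18}$$

The restarts divide the iterations into *cycles*. If the cycle containing iteration $k$ begins with iteration $i$, we put $\ell_k=\sum_{j=i}^k\|s_j\|$. The next lemma shows that $\hat v_k$ predicts $g(\hat z_k)$ well while the cycle is short.

**Lemma 3.2** *Let $f\in C^2(\mathbb R^n)$ and $B\ell_k\le R$. Then*

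$$\|\hat z_k-x_k^+\|\le B\ell_k,\qquad \|g(\hat z_k)-\hat v_k\|\le2B\ell_k\,\omega(R).$$

*Proof* From (7) and (9),

$$\begin{aligned}\hat z_j-x_j^+&=(1-t_j\theta_j)(z_j-x_j)+(t_jb_j-1)s_j,\\ \hat v_j-g_j^+&=(1-t_j\theta_j)(v_j-g_j)+(t_jb_j-1)y_j.\end{aligned} \tag{19}$$

At the start of the cycle, $z_i=x_i$ and $v_i=g_i$. By (10) there are numbers $c_j$ with $|c_j|\le B$ such that

$$\hat z_k-x_k^+=\sum_{j=i}^kc_js_j,\qquad \hat v_k-g_k^+=\sum_{j=i}^kc_jy_j.$$

This gives the first bound. The point $\hat z_k$ and the segments $[x_j,x_j^+]$ lie within distance $R$ of $x_k^+\in\Omega$. With $A=\nabla^2f(x_k^+)$ we therefore have $\|y_j-As_j\|\le\omega(R)\|s_j\|$. So both $\hat v_k$ and $g(\hat z_k)$ are within $B\ell_k\omega(R)$ of $g_k^++A(\hat z_k-x_k^+)$. □

The central estimate bounds the number of iterations by the length of the path. By conjugacy, the curvature along $v_{k+1}$ is small unless $\|v_{k+1}\|$ is noticeably smaller than $\|v_k\|$. Small curvature in turn forces every Wolfe step to be long.

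**Lemma 3.3** *Let $f\in C^2(\mathbb R^n)$ satisfy Assumption* (ii), *and let $R$ be admissible for $\eta$. Suppose that iterations $k_1,\dots,k_2$ reach Step 2, and that*

$$\|v_k\|\ge\eta/2\quad(k_1\le k\le k_2),\qquad \|g(\hat z_k)\|\ge\eta\quad(k_1\le k<k_2).$$

*Put $N=k_2-k_1+1$ and $S=\sum_{k=k_1}^{k_2}\|s_k\|$. Then*

$$N\le30B\sqrt{\frac{LS}\eta\Big(1+\frac SR\Big)}. \tag{20}$$

*Proof* By (15) and Assumption (ii), $\|s_k\|\ge\eta/(BL)$. So

$$N\le BLS/\eta. \tag{21}$$

If $LR\le\eta$, then (21) implies (20). We may therefore assume that $\omega(R)\le\eta/R<L$. Put $r=R/(4B)$.

*Regular indices.* Let $k_1\le k<k_2$ and $\ell_k\le r$. Lemma 3.2 gives

$$\|\hat z_k-x_k^+\|\le\frac R4,\qquad \|g(\hat z_k)-\hat v_k\|\le\frac{\eta\ell_k}{2r}\le\frac\eta2. \tag{22}$$

Hence $\|\hat v_k\|\ge\frac12\|g(\hat z_k)\|\ge\eta/2$, and $\|\hat z_k-x_k^+\|^2\le\Gamma\eta/16\le\Gamma\|\hat v_k\|$. So case 5.2 cannot occur at such an iteration.

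Call $k\in\{k_1,\dots,k_2-1\}$ *irregular* if $\max\{\|s_k\|,\|s_{k+1}\|\}>r$, or if iteration $k$ ends with a restart and $\ell_k>r$. Call the other indices in this range *regular*. Cycles are disjoint, and at most one of those involved begins before $k_1$. So the number $J$ of irregular indices satisfies

$$J\le3S/r+1. \tag{23}$$

A regular iteration ends either in case 5.3, or in case 5.1 with $\ell_k\le r$. In both cases $\hat v_k\ne0$ and $\|x_{k+1}-x_k^+\|\le R/4$. The vector $e_k=v_{k+1}-\hat v_k$ vanishes in case 5.3 and is bounded by (22) in case 5.1. Using disjointness of the cycles again,

$$\sum_{k\text{ regular}}\|e_k\|\le\frac{\eta(S+r)}{2r}. \tag{24}$$

*A lower bound on the curvature.* Fix a regular $k$ and put

$$H=\int_0^1\nabla^2f(x_k+as_k)\,da,\qquad H'=\int_0^1\nabla^2f(x_{k+1}+as_{k+1})\,da.$$

Both segments lie within distance $R$ of $x_k^+$, and $\|\nabla^2f(x_k^+)\|\le L$. Hence $\|H\|\le2L$ and $\|H-H'\|\le2\eta/R$. Let $u=v_{k+1}/\|v_{k+1}\|$. By (15),

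$$u^TH'u=\frac{y_{k+1}^Ts_{k+1}}{\|s_{k+1}\|^2}\ge\frac{2\|v_{k+1}\|}{B\|s_{k+1}\|}.$$

Also $\|v_{k+1}\|/(B\|s_{k+1}\|)\ge\eta/(2Br)=2\eta/R$. It follows that

$$u^THu\ge\frac{\|v_{k+1}\|}{B\|s_{k+1}\|}. \tag{25}$$

*An upper bound on the curvature.* We have $Hv_k=-y_k/\tau_k$. So $v_k^THv_k>0$ by (12), and $\hat v_k^THv_k=(1-t_k)v_k^THv_k$ by (11). Since $H$ is symmetric and $t_k>1/2$,

$$\hat v_k^TH\hat v_k=(\hat v_k-v_k)^TH(\hat v_k-v_k)+(1-2t_k)v_k^THv_k\le3L\big(\|v_k\|^2-\|\hat v_k\|^2\big).$$

Put $\hat u=\hat v_k/\|\hat v_k\|$ and $q=\|\hat v_k\|/\|v_k\|\le1$. The last inequality reads $q^2\hat u^TH\hat u\le3L(1-q^2)$. Adding $(1-q^2)\hat u^TH\hat u\le2L(1-q^2)$ gives

$$\hat u^TH\hat u\le5L(1-q^2)\le10L(1-q).$$

Next, $\|u-\hat u\|\le2\|e_k\|/\|v_{k+1}\|\le4\|e_k\|/\eta$, so $|u^THu-\hat u^TH\hat u|\le16L\|e_k\|/\eta$. Moreover $q\ge\|v_{k+1}\|/\|v_k\|-2\|e_k\|/\eta$. Therefore

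$$u^THu\le10L\Big(1-\frac{\|v_{k+1}\|}{\|v_k\|}\Big)+\frac{36L\|e_k\|}\eta. \tag{26}$$

*Summation.* Combining (25) and (26) and dividing by $\|v_{k+1}\|$, we obtain

$$\frac1{B\|s_{k+1}\|}\le10L\Big(\frac1{\|v_{k+1}\|}-\frac1{\|v_k\|}\Big)+\frac{72L\|e_k\|}{\eta^2}.$$

The regular indices form at most $J+1$ runs of consecutive integers. On each run the differences in parentheses sum to at most $2/\eta$. By (23) and (24),

$$\sum_{k\text{ regular}}\frac1{\|s_{k+1}\|}\le\frac{BL}\eta\Big[20(J+1)+36\Big(1+\frac Sr\Big)\Big]\le\frac{96BL}\eta\Big(1+\frac Sr\Big).$$

Let $N'=N-J-1$ be the number of regular indices, and let $X=(BLS/\eta)(1+S/r)$. The Cauchy–Schwarz inequality gives $N'^2\le96X$. By (21) and (23), $(J+1)^2\le N(J+1)\le3X$. Thus

$$N^2\le198X\le792B^2\,\frac{LS}\eta\Big(1+\frac SR\Big). \qquad\square$$

For $\varepsilon>0$, let $N(\varepsilon)$ be the number of line searches performed before Algorithm 1 returns. By (16) and Step 4, the hypotheses on the iterations in Lemma 3.3 hold with $\eta=\varepsilon$ on every initial part of the run. It remains to bound $S$.

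**Theorem 3.2** *Let $f\in C^2(\mathbb R^n)$ satisfy Assumption* (ii), *and let $R$ be admissible for $\varepsilon$. Then*

$$N(\varepsilon)\le C\left(\frac{\sqrt{L\Delta}}\varepsilon+\frac{\Delta\sqrt L}{\varepsilon^{3/2}\sqrt R}\right),$$

*where $C$ depends only on $\rho$ and $\sigma$. In particular, if the Hessian is $M$-Lipschitz and $\bar M=\max\{M,1/\Gamma\}$, then*

$$N(\varepsilon)\le C\left(\sqrt{L\Delta}\,\varepsilon^{-1}+\Delta L^{1/2}\bar M^{1/4}\varepsilon^{-7/4}\right).$$

*Proof* By (16) and (17), $S\le4\Delta/(\rho\varepsilon)$. Insert this in (20). For the second bound take $R=\sqrt{\varepsilon/\bar M}$. □

On a bounded level set the path is much shorter, because a smooth function has few nearly critical values. Bounding the length of a descent path through function values is the approach of Łojasiewicz [17] and Kurdyka [14]. In place of their analyticity or definability assumptions, we use the scalar case of Yomdin's quantitative Sard theorem.

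**Lemma 3.4** (Yomdin [24]; see also [25]) *Let $f\in C^p(\mathbb R^n)$ with $p\ge2$, and let $\mathcal B$ be a closed ball. There is a constant $K$ such that, for all $\gamma,h\in(0,1]$, the set*

$$\{f(x):x\in\mathcal B,\ \|g(x)\|\le\gamma\}$$

*can be covered by at most $K\big(h^{-n/p}+\gamma h^{-1-(n-1)/p}\big)$ intervals of length $h$.*

We use the case $\gamma=h$, in which $2Kh^{-n/p}$ intervals suffice.

**Theorem 3.3** *Let $f\in C^p(\mathbb R^n)$, $p\ge3$, satisfy Assumption* (i). *There is a constant $C$, depending only on $f$, $n$, $p$, $x_0$, $\rho$, $\sigma$ and $\Gamma$, such that for every choice of Wolfe steps*

$$N(\varepsilon)\le C\varepsilon^{-3/4-n/p},\qquad 0<\varepsilon\le1. \tag{27}$$

*In particular, if $f\in C^\infty(\mathbb R^n)$, then $N(\varepsilon)=O(\varepsilon^{-3/4-\delta})$ for every $\delta>0$.*

*Proof* The constants below depend only on the listed quantities. Let $\mathcal B$ be a closed ball containing all points within distance $1+\sqrt\Gamma$ of $\Omega$. On $\mathcal B$, the gradient and Hessian are Lipschitz continuous, with constants $L$ and $M$. So Assumption (ii) holds, and

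$$R=\sqrt{\varepsilon/\max\{1,M,1/\Gamma\}} \tag{28}$$

is admissible for $\varepsilon$.

Consider any finite initial part of the run, with $N$ line searches and total step length $S$. By (17), the indices with $\|v_k\|>1/2$ contribute at most $4\Delta/\rho$ to $S$. Divide the other indices into the classes

$$I_h=\{k:\ h/4<\|v_k\|\le h/2\},\qquad h=1,\tfrac12,\tfrac14,\dots.$$

By (16), $I_h$ is empty unless $h>\varepsilon$.

Let $k\in I_h$. By (16), $\|g(z_k)\|\le h$ and $\|z_k-x_k\|^2\le\Gamma h$. Hence $z_k\in\mathcal B$ and

$$|f_k-f(z_k)|\le h\sqrt{\Gamma h}+\tfrac12L\Gamma h\le C_1h.$$

By Lemma 3.4, the values $f_k$ with $k\in I_h$ lie in at most $2Kh^{-n/p}$ intervals of length $(1+2C_1)h$.

Fix one such interval $T$, and consider the indices $k\in I_h$ with $f_k\in T$. The values $f_k$ decrease. So for all these indices except the last, the intervals $[f_{k+1},f_k]$ lie in $T$ and do not overlap. By (15), the corresponding steps have total length at most

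$$\frac8{\rho h}(1+2C_1)h=\frac{8(1+2C_1)}\rho.$$

The last step joins two points of $\Omega$, so its length is at most $\operatorname{diam}\Omega$. Thus $\sum_{k\in I_h}\|s_k\|\le C_2h^{-n/p}$. Summing this geometric series over $h>\varepsilon$ gives

$$S\le C_3\varepsilon^{-n/p}.$$

By (20) and (28), $N^2\le C_4\,\varepsilon^{-1-n/p}\big(1+\varepsilon^{-1/2-n/p}\big)$. This proves (27). □

**Remark 3.1** Counting evaluations costs only a logarithmic factor, provided that $g$ is globally Lipschitz or the hypotheses of Theorem 3.3 hold. Perform Step 2 by the usual doubling and bisection, starting from $\alpha=1$, on $\phi(\alpha)=f(x_k+\alpha d_k/\|d_k\|)$. By (6) and (16), $\gamma=-\phi'(0)\ge\varepsilon/4$. Doubling ends once $\alpha>\Delta/(\rho\gamma)$.

In every later bracket $[a,a']$, the left end satisfies (2) but not (3), and the right end violates (2). In both settings $g$ has a fixed Lipschitz constant $L'$ on all trial segments. So

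$$-\rho\gamma(a'-a)<\phi(a')-\phi(a)\le-\sigma\gamma(a'-a)+\tfrac12L'(a'-a)^2.$$

Hence $a'-a>2(\sigma-\rho)\gamma/L'$, and each search uses $O(\log(1/\varepsilon))$ evaluations as $\varepsilon\to0$. The $\Omega(\varepsilon^{-7/4})$ lower bound of [26] therefore shows that the dimension-free exponent in Theorem 3.2 cannot be reduced.

Finally, we consider the Łojasiewicz inequality at a point $x^*$:

$$\|g(x)\|^2\ge2\mu\,|f(x)-f(x^*)|^{2\vartheta}\quad\text{for all $x$ near $x^*$}, \tag{29}$$

where $\mu>0$ and $\frac12\le\vartheta<1$. A real analytic function satisfies it at every point, for some $\mu$ and $\vartheta$ [17]. A uniformly convex function with modulus $\mu$, as in [6], satisfies it at its minimizer with $\vartheta=\frac12$.

**Theorem 3.4** *Let $f\in C^2(\mathbb R^n)$ satisfy Assumptions* (i) *and* (ii). *Suppose that Algorithm 1 with $\varepsilon=0$ does not stop, and that* (29) *holds at a cluster point $x^*$ of $\{x_k\}$. Then $x_k\to x^*$, and $E_k=f_k-f(x^*)$ satisfies the following bounds.*

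(a) *If $\vartheta=\frac12$, then $\limsup_k E_k^{1/k}\le\exp(-c\sqrt{\mu/L})$, where $c>0$ depends only on $\rho$ and $\sigma$.*

(b) *If $\vartheta>\frac12$ and $f\in C^3(\mathbb R^n)$, then $E_k=O(k^{-1/\beta})$ with $\beta=\max\{\vartheta-\frac12,\ \frac74\vartheta-1\}$.*

*Proof* For convergence we adapt the argument of [1]. The numbers $E_k$ are positive and decrease to zero. Let $U$ be an open ball about $x^*$, of radius $r_0$, on which (29) holds. If $z_k\in U$, then (16) gives $\|v_k\|\ge\sqrt{\mu/2}\,E_k^\vartheta$. By (15) and the concavity of $E\mapsto E^{1-\vartheta}$, there is then a constant $C_1$ with

$$\|s_k\|\le C_1\big(E_k^{1-\vartheta}-E_{k+1}^{1-\vartheta}\big). \tag{30}$$

By (10) and (19), $\|\hat z_k-x_k^+\|\le\|z_k-x_k\|+B\|s_k\|$. In each case of Step 5 this implies

$$\|x_{k+1}-x_k\|+\|z_{k+1}-x_{k+1}\|\le\|z_k-x_k\|+(B+1)\|s_k\|. \tag{31}$$

By Theorem 3.1 we can choose $i$ with

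$$\|x_i-x^*\|+\|z_i-x_i\|+(B+1)C_1E_i^{1-\vartheta}<r_0.$$

Summing (30) and (31) shows by induction that $z_k\in U$ for all $k\ge i$. It also shows that $\sum\|s_k\|$ and $\sum\|x_{k+1}-x_k\|$ are finite. So $x_k$, $z_k$ and $\hat z_k$ all tend to $x^*$.

For small $G>0$, the indices with $G/2<E_k\le G$ are consecutive, and their points $z_k$ and $\hat z_k$ lie in $U$. Let $N_G$ be their number, and put $\eta=\sqrt{2\mu}\,(G/2)^\vartheta$. Since $f(z_k)\ge f_k$ and $f(\hat z_k)\ge f_{k+1}$, (16) and (29) show that Lemma 3.3 applies to these indices. By (15), $S\le4G/(\rho\eta)$.

In case (a), $\eta^2=\mu G$. Since $\omega(R)\to0$ as $R\to0$, the radius $R=\eta/\mu$ is admissible for small $G$. Then $S/R\le4/\rho$ and $LS/\eta\le4L/(\rho\mu)$. So $N_G\le C(\rho,\sigma)\sqrt{L/\mu}$.

In case (b), a fixed multiple of $\sqrt\eta$ is admissible, as in (28). So

$$N_G=O\big(G^{1/2}\eta^{-1}+G\eta^{-7/4}\big)=O(G^{-\beta}).$$

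Summing $N_G$ over successive halvings of $G$ proves both claims. □

The standard estimates for descent methods under (29) are a linear rate governed by $\mu/L$ when $\vartheta=\frac12$, and $E_k=O(k^{-1/(2\vartheta-1)})$ otherwise; see [3] for this type of analysis. Part (a) replaces $\mu/L$ by its square root. Part (b) improves the exponent for every $\vartheta$, and doubles it when $\vartheta\le\frac23$.

## 4 Comparison with the NACG method

We report no numerical experiments. Instead we give two examples in which the NACG iterates can be computed exactly. NACG accepts the step $\xi_k\alpha_k$ of our Step 3 without testing it. Here we read the vector $y_k$ in Step 3.2 of [6] as the gradient difference formed in its Step 3.1, as in [2].

**Example 4.1** Let $f$ be an even function on $\mathbb R$ with

$$f'(x)=\begin{cases}3x/4,&0\le x\le1/2,\\(1+x)/4,&x\ge1/2.\end{cases}$$

It is uniformly convex with $\mu=1/4$ and $L=3/4$. From $x_0=1$ we have $d_0=-1/2$, and the unit step reaches $1/2$. There the slope is $3/4$ of its initial value, and the decrease is $7/8$ of $|g_0d_0|$. So this step satisfies even the strong Wolfe conditions for the values $\rho=10^{-4}$ and $\sigma=0.8$ used in [6].

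The acceleration gives $\xi_0=4$, so $x_1=-1$. Then $s_0g_1/(y_0g_1)=2$, which gives $\zeta_0=0$ and $d_1=-g_1$. By symmetry, unit trial steps produce $x_k=(-1)^k$ and $|g_k|=1/2$ for all $k$. Thus Theorem 3.1 of [6] fails as printed. Its proof applies the Wolfe conditions at the accelerated point, where the algorithm does not enforce them.

The next example applies whether or not the accelerated point is tested.

**Example 4.2** Let $m\ge3$ be an integer, let $\rho<1/2$, and consider the convex polynomial

$$f(a,b)=\frac12(a-b)^2+\frac1{2m}\big(a^{2m}+b^{2m}\big).$$

Put $q=2m-2$. Choose $u_0>0$ so small that $D=1+(q+1)u_0^q\le1/(2\rho)$. Define $u_{k+1}>0$ by $u_{k+1}+u_{k+1}^{q+1}=u_k$.

Run NACG from $(u_0,u_1)$ with exact line searches. Then $\xi_k=1$ and $s_k^Tg_{k+1}=0$, so $\zeta_k=0$ and $d_k=-g_k$ throughout. At $(u_k,u_{k+1})$ the gradient is $(u_k^{q+1}+u_{k+1}^{q+1},0)$, and the exact step leads to $(u_{k+2},u_{k+1})$. By symmetry, the coordinates of $x_k$ are $u_k$ and $u_{k+1}$ in some order.

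These are Wolfe steps. Condition (3) is immediate. The curvature along each step lies in $[1,D]$, so the decrease is at least $\|s_k\|^2/2$, while $-g_k^Ts_k\le D\|s_k\|^2$. This gives (2).

By Bernoulli's inequality, $u_k^{-q}=u_{k+1}^{-q}(1+u_{k+1}^q)^{-q}\ge u_{k+1}^{-q}-q$. Therefore

$$\|g_k\|\ge u_k^{q+1}\ge\big(u_0^{-q}+qk\big)^{-(q+1)/q}.$$

As $\varepsilon\to0$, NACG needs at least a constant multiple of $\varepsilon^{-1+1/(2m-1)}$ iterations. This exponent tends to $1$ as $m$ grows. On each of these functions, Theorem 3.3 bounds the iterations of SRACG by $O(\varepsilon^{-3/4-\delta})$ for every $\delta>0$.

## 5 Conclusions

We replaced the parameters of NACG by a shortest-residual rule, tested the accelerated step, and added restarts based on an auxiliary point. Under arbitrary Wolfe steps, the gradients of the resulting method tend to zero for every continuously differentiable function with a bounded level set. If the function is also of class $C^p$, $p\ge3$, an $\varepsilon$-stationary point is found in $O(\varepsilon^{-3/4-n/p})$ iterations. All the rates come from one estimate, Lemma 3.3, which bounds the number of iterations by the length of the path.

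The returned point may be an auxiliary point rather than an iterate, and the constant in Theorem 3.3 may grow quickly with the dimension. We do not know whether the exponent $3/4$ is sharp for this method, and its practical performance remains to be tested.
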